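# The Sample Threshold for Blind Recoverability of Randomly Supported Sparse Sources from Underdetermined Mixtures

Claude

*Autonomous unpublished manuscript*

***Abstract*—In underdetermined blind source separation (BSS), an $n\times m$ mixing matrix and $m$ sparse sources must both be determined from $K$ observed vectors. This paper finds how large $K$ must be for the true pair to be the unique sparsest factorization of the noiseless data with at most $m$ sources. We assume that the supports are independent, uniformly random and unknown, and that the mixing matrix and the nonzero amplitudes have a joint density. We also assume that $n/m$ is bounded away from 0 and 1, and that the number $l$ of active sources per sample lies between $C\log m$ and $(1-\varepsilon)n$. Counting unknowns shows that $K^*=m(n-1)/(n-l)$ samples are necessary. We prove that $K^*+O(1)$ samples suffice with probability tending to one. For all but $O(n^{2/3})$ values of $l$, the probability jumps from zero to nearly one exactly at the first integer above $K^*$. When the sources are active independently and $m\le K\le m^2$, we obtain an explicit asymptotic formula for the probability. This confirms the threshold predicted by statistical mechanics for overcomplete dictionary learning. The results concern uniqueness and do not provide an efficient algorithm.**

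***Index Terms*—Blind source separation (BSS), dictionary learning, identifiability, probability estimation, sample complexity, sparse representation.**

## I. Introduction

Sparse representation makes it possible to separate more sources than there are sensors. The usual approach has two stages: the mixing matrix is estimated first, and the sources are then found by 1-norm minimization [1], [2]. Li, Amari, Cichocki, and Guan [1] estimated the probability that the second stage succeeds, supposing that the first stage has produced the correct matrix. This leaves a more basic question. With what probability do the observations determine the mixing matrix and the sources at all?

Several sufficient conditions are known. For $m$ sources, of which $l$ are active in each sample, the uniqueness theorems of [3]–[6] use a number of samples that grows at least like $\binom ml$. Examples are $(l+1)\binom ml$ in [4], [5] and $m(l-1)\binom ml+m$ in [6]. For a square mixing matrix, $O(m\log m)$ samples suffice in a random model [7], and $O(m^3/(m-l)^2)$ well-spread samples suffice in a deterministic one [8]. Efficient algorithms for underdetermined mixtures use polynomially many samples under further restrictions (e.g., [9]). Local uniqueness with prescribed supports was studied as a rigidity problem in [10].

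On the other hand, with $n$ sensors, a count of the unknowns requires only about $mn/(n-l)$ samples. Replica calculations predicted that exact recovery becomes possible at this counting bound [11], [12]. Those calculations are not rigorous, and the approximation behind them was later found to be inexact in general [13]. To our knowledge, the prediction has not been proved. In this paper we prove it, with an error of a bounded number of samples, and for most values of $l$ with no error.

First, we present the model. Neglecting noise, we observe

$$X=AS,\qquad A=[a_1,\dots,a_m]\in R^{n\times m},\quad S\in R^{m\times K},\tag{1}$$

where $2\le n<m$. Let $G_t$ be the index set of the nonzero entries of column $t$ of $S$, and let $l_t=|G_t|$. Thus $S$ has $\|S\|_0=\sum_t l_t$ nonzero entries. We write $[m]=\{1,\dots,m\}$.

*Definition 1:* The pair $(A,S)$ is *blindly recoverable* if every real factorization $X=\tilde A\tilde S$, in which $\tilde A$ has at most $m$ columns and $\|\tilde S\|_0\le\|S\|_0$, agrees with $(A,S)$ up to permutation and scaling of the sources.

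*Remark 1:* No spark or incoherence condition is imposed on $\tilde A$, and the supports of $\tilde S$ are arbitrary. If all $l_t$ equal $l$, blind recoverability implies uniqueness among factorizations with at most $m$ sources and $l$-sparse columns.

The data provide $nK$ equations. After the scale of each source is fixed, there are $m(n-1)+\|S\|_0$ unknowns. We call the difference the *excess*:

$$\Delta=\sum_{t=1}^K(n-l_t)-m(n-1).\tag{2}$$

If all $l_t$ equal $l$, then $\Delta=(n-l)(K-K^*)$, where

$$K^*=\frac{m(n-1)}{n-l}.\tag{3}$$

A positive excess does not in itself imply uniqueness. The equations may be dependent, they are nonlinear, and there are exponentially many competing choices of supports.

The paper is organized as follows. Section II gives a recoverability criterion for fixed supports. Section III estimates the probability of recoverability for random supports. Section IV contains two examples, and Section V concludes. All proofs are in the Appendices.

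## II. Preliminaries

In this section the supports are fixed. Put $N_j=\{t:j\in G_t\}$ and $N(I)=\bigcup_{j\in I}N_j$. The following assumption is used throughout the paper.

*Assumption 1:* Given the supports, the entries of $A$ and the nonzero entries of $S$ have a joint probability density.

With probability one, these numbers are then algebraically independent over $\mathbb Q$. We call such values *generic*. Uniform, Gaussian, Laplacian, and dependent amplitudes are all allowed.

A *block* is a pair $(J,T)$ with $J\subseteq[m]$ and $T\subseteq[K]$. Its excess is

$$\Delta(J,T)=\sum_{t\in T}(n-l_t)-|J|(n-1).$$

Two blocks are disjoint if they share no source and no sample.

Let $F$ be a field, let $A\in F^{n\times m}$, and let $S\in F^{J\times T}$ satisfy $S_{jt}=0$ whenever $j\notin G_t$. The other entries of $S$ may also vanish. Borrowing a term from rigidity theory, we call $Y=[y_t]_{t\in T}\in F^{n\times T}$ a *stress* if

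$$YS^{\top}=0,\qquad a_j^{\top}y_t=0\quad\text{for all }t\in T,\ j\in G_t.\tag{4}$$

The second condition includes the sources outside $J$.

*Definition 2:* The pair $(A,S)$ is a *witness* for $(J,T)$ if its stresses form a space of dimension $\Delta(J,T)$, and the rows of all its stresses together span a space of dimension at least $|T|-|J|$. A block is *regular* if it has a witness over some field.

*Lemma 1:* If a block is regular, every generic real pair is a witness for it. A union of disjoint regular blocks is regular. The block $(\emptyset,\{t\})$ is regular if $l_t<n$.

The proof is given in Appendix I.

*Theorem 1:* Let $(A,S)$ be generic.

1. If $\Delta<0$, then $(A,S)$ is not blindly recoverable.
2. Suppose that $([m],[K])$ is regular and that
$$|N(I)\setminus N_j|>|I|\quad\text{for all nonempty }I\subset[m]\text{ and all }j\notin I.\tag{5}$$
Then $(A,S)$ is blindly recoverable.

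The proof is given in Appendix II.

*Remark 2:* Part 1 is the familiar counting bound. Part 2 adapts three known ideas. These are the stress argument for global rigidity [14], its use when the combinatorial pattern is unknown [15], and the identification of the sources as the sparsest vectors in their row space [7]. The main work of this paper is to prove regularity with almost no excess.

## III. Probability of Blind Recoverability Under Random Supports

Fix $\varepsilon\in(0,1/2]$ and put $\delta=10^{-6}\varepsilon^7$. Below, $C$ denotes a sufficiently large constant that depends only on $\varepsilon$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ also depend only on $\varepsilon$. We consider the range

$$\varepsilon m\le n\le(1-\varepsilon)m,\qquad C\log m\le l\le(1-\varepsilon)n.\tag{6}$$

*Assumption 2:* The supports are independent, and $G_t$ is uniform among the subsets of $[m]$ of a prescribed size $l_t\in[\varepsilon l,l]$.

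We call a block *admissible* if

$$\delta m\le|J|\le3\delta m,\qquad 1\le\Delta(J,T)\le n.$$

This property depends on the sizes $l_t$ but not otherwise on the supports. The central step is that a single surplus equation is enough for such a block.

*Proposition 1:* Suppose that (6) and Assumption 2 hold, and fix an admissible block $(J,T)$. With probability at least $1-e^{-l/C}$, the block is regular and

$$|T\cap(N(I)\setminus N_j)|>|I|\quad\text{for all nonempty }I\subseteq J,\ j\in[m]\setminus I.\tag{7}$$

The proof, in Appendix III, constructs a witness over a finite field. It counts stresses according to their row spaces, a device used in the study of random linear codes (e.g., [16]).

The next lemma reduces recoverability to dividing the excess among admissible blocks.

*Lemma 2:* Suppose that (6) and Assumptions 1 and 2 hold. Suppose that there are disjoint admissible blocks whose total excess is less than $\Delta$, and which leave between $\delta m$ and $3\delta m$ sources unused. Then $(A,S)$ is blindly recoverable with probability at least $1-e^{-l/C}$.

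*Theorem 2:* Under (6) and Assumptions 1 and 2, the probability of blind recoverability is zero if $\Delta<0$. It is at least $1-e^{-l/C}$ if $\Delta\ge n/\delta$.

Lemma 2 and Theorem 2 are proved in Appendix IV. We now consider the two support distributions used in [1].

*Case a:* The supports are independent uniform sets of size $l$. Denote the probability of blind recoverability by $P(n,m,l,K)$. In the range (6), Theorem 2 gives

$$P(n,m,l,K)=0\ \text{ if }K<K^*,\qquad P(n,m,l,K)\ge1-e^{-l/C}\ \text{ if }K\ge K^*+C.\tag{8}$$

For most values of $l$, the additive constant can be removed.

*Theorem 3:* Suppose that Assumption 1 holds and $\varepsilon m\le n\le(1-\varepsilon)m$. For all but $O(n^{2/3})$ of the integers $l$ in the range (6),

$$P(n,m,l,K)=0\ \text{ if }K\le K^*,\qquad P(n,m,l,K)\ge1-e^{-l/C}\ \text{ if }K>K^*.\tag{9}$$

The proof, which also describes the exceptional values, is given in Appendix V.

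*Case b:* Each entry of $S$ is nonzero with probability $\theta$, independently of the others. Denote the probability of blind recoverability by $pro(\theta,K)$, and the standard normal distribution function by $\Phi$.

*Theorem 4:* Suppose that Assumption 1 holds, that (6) holds with $\theta m$ in place of $l$, and that $m\le K\le m^2$. Outside an event of probability $O(\sqrt{\log m/m})$, the pair $(A,S)$ is blindly recoverable if and only if $\Delta>0$. Moreover,

$$pro(\theta,K)=\Phi\left(\frac{K(n-\theta m)-m(n-1)}{\sqrt{mK\theta(1-\theta)}}\right)+O\left(\sqrt{\frac{\log m}{m}}\right).\tag{10}$$

The proof is given in Appendix VI.

*Remark 3:* The logarithmic lower limit in (6) has the right order. If $K=O(m)$ and $l$ is a sufficiently small multiple of $\log m$, then with high probability some source is never active. This is the coupon collector obstruction noted in [7].

## IV. Examples

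*Example 1:* A large excess is not sufficient for arbitrary supports. Let $n=3$ and $m=4$, and use the supports $\{1,2\},\{2,3\},\{3,4\},\{4,1\}$, each many times. The data lie on four planes, and the columns of $A$ span the intersections of consecutive planes. Arranging the planes in a different cycle gives another factorization with 2-sparse columns. Hence recovery fails for every $K$.

*Example 2:* In Case b, let $n/m\to\alpha$, with $0<\theta<\alpha<1$ fixed. By (10), the transition occurs at

$$\frac Km=\frac{\alpha}{\alpha-\theta},$$

which is the value predicted in [11], [12].

Formula (10) also describes the transition itself. Take $m=2n$ and $\theta=1/4$. For each fixed integer $x$,

$$pro\big(1/4,\ 4(n-1)+x\big)\to\Phi(x/\sqrt6)\qquad(n\to\infty).$$

In the limit, the probability rises from 1% to 99% within twelve samples.

## V. Concluding Remarks

For random supports in the range (6), the number of samples needed for blind recovery is given by the count of unknowns. In Case a, it is exactly $\lfloor K^*\rfloor+1$ for all but $O(n^{2/3})$ sparsity levels. In Case b, the probability of recovery is given by (10). Neither answer depends on the densities of the mixing matrix and the amplitudes. Since the counting bound also holds when the supports are known, not knowing them costs at most a bounded number of samples in Case a.

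Several questions remain. For the exceptional sparsity levels we have proved only (8). The constants are large, so the estimates are informative only for large systems. The cases $m/n\to\infty$, $m/n\to1$, and $l/n\to1$ are not covered. Finally, we have not considered noise, or whether an efficient algorithm can reach the threshold.

## Appendix I
## Proof of Lemma 1

Regard (4) as $n|J|+\sum_{t\in T}l_t$ linear equations in $Y$. For each $j\in J$ they satisfy the relation

$$a_j^\top\sum_tS_{jt}y_t=\sum_tS_{jt}\,(a_j^\top y_t).$$

These relations involve disjoint sets of equations and are nontrivial for generic real values. Hence the generic rank is at most $\varrho=n|T|-\Delta(J,T)$. All minors of order $\varrho+1$ therefore vanish as integer polynomials in $(A,S)$.

At a witness, some minor $D$ of order $\varrho$ is nonzero. Cramer's rule gives $\Delta(J,T)$ matrices with integer polynomial entries that form a basis of the stresses wherever $D\neq0$, over any field. Stack these matrices vertically. Some minor $D'$ of order $|T|-|J|$ of the stack is nonzero at the witness. Thus $DD'$ is a nonzero integer polynomial, and it does not vanish at any generic real pair. This proves the first assertion.

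For a union of disjoint regular blocks, take $A$ generic and $S$ block diagonal with generic diagonal blocks. The stress space is the direct sum of the stress spaces of the blocks, so this pair is a witness.

For $(\emptyset,\{t\})$ and generic $A$, the stresses are the vectors orthogonal to $l_t$ independent columns. They form a space of dimension $n-l_t\ge1$, as required. □

## Appendix II
## Proof of Theorem 1

Put $d=m(n-1)+\|S\|_0=nK-\Delta$.

1\. Fix the first row of $A$, and regard $X$ as a function of the other $d$ parameters. Its Jacobian has locally constant rank at a generic point, and this rank is at most $nK<d$. Hence the factorizations near $(A,S)$ form a manifold of positive dimension. Only finitely many pairs equivalent to $(A,S)$ have the same first row of $A$, so recovery fails.

2\. The differential of $(A,S)\mapsto AS$ is $\dot AS+A\dot S$, where $\dot S$ vanishes outside the supports. By (4), the stresses form the orthogonal complement of its image. By Lemma 1, the differential has rank $d$. The Jacobian criterion now shows that the field $\mathbb Q(X)$ has transcendence degree $d$.

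*Every competitor is generic.* Consider any factorization $X=\tilde A\tilde S$ with $m'$ sources. Delete the zero columns of $\tilde A$, and scale each remaining column to have one entry equal to 1. The other entries of $\tilde A$ and the nonzero entries of $\tilde S$ generate a field containing $\mathbb Q(X)$. Hence

$$m'(n-1)+\|\tilde S\|_0\ge d.\tag{11}$$

For a competitor as in Definition 1, equality must hold. Thus $m'=m$, $\|\tilde S\|_0=\|S\|_0$, no column was deleted, and these $d$ parameters are algebraically independent. The rows of $\tilde S$ are linearly independent, since otherwise one source could be eliminated, contradicting (11).

*Every stress annihilates the competitor.* The partial derivative with respect to any of the $d$ parameters extends to a derivation $\partial$ of the real field, because the characteristic is zero. We have $\partial X=(\partial A)S+A(\partial S)$, and $\partial S$ vanishes outside the supports. Therefore $\langle Y,\partial X\rangle=0$ for every stress $Y$.

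Let $\tilde S_j$ be row $j$ of $\tilde S$. Differentiating $X=\tilde A\tilde S$ with respect to the free entries of $\tilde a_j$ shows that the corresponding $n-1$ entries of $Y\tilde S_j^\top$ vanish. Differentiating with respect to a nonzero entry $\tilde S_{jt}$ gives $\tilde a_j^\top y_t=0$. Hence $\tilde a_j^\top Y\tilde S_j^\top=0$, and the remaining entry vanishes too. Thus

$$Y\tilde S^\top=0\quad\text{for every stress }Y.\tag{12}$$

*The rows of $S$ form the sparsest basis.* Let $j\notin I\ne\emptyset$, and consider

$$z=S_j+\sum_{i\in I}\alpha_iS_i,\qquad\text{all }\alpha_i\neq0.$$

Each zero of $z$ in $N(I)\cup N_j$ expresses one nonzero entry of that column of $S$ through the other entries of the column and the $\alpha_i$. By algebraic independence, there are at most $|I|$ such zeros. Hence (5) gives

$$\|z\|_0\ge|N_j|+|N(I)\setminus N_j|-|I|>\|S_j\|_0.\tag{13}$$

The rows of $S$ are nonzero by (5), so (13) also shows that $S$ has rank $m$.

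The rows of the stresses span at least $K-m$ dimensions and are orthogonal to the rows of $S$. By (12), $\tilde S=MS$ for some matrix $M$, which is invertible because $\tilde S$ has rank $m$. Choose a permutation $\pi$ with $M_{j,\pi(j)}\neq0$ for all $j$. By (13), $\|\tilde S_j\|_0\ge\|S_{\pi(j)}\|_0$, with equality only if row $j$ of $M$ has one nonzero entry. Summing over $j$ forces equality for every $j$. Thus $M$ is a scaled permutation matrix, and $\tilde A=AM^{-1}$. □

## Appendix III
## Proof of Proposition 1

In this appendix, $N_j$ and $N(I)$ are restricted to $T$, and $\Delta$ stands for $\Delta(J,T)$. Put

$$p=|J|,\qquad q=|T|,\qquad r=q-p,\qquad w=\frac1m\sum_{t\in T}l_t.$$

Then $\Delta=nr-mw+p$. Admissibility and (6) give

$$p\le q\le 2p/\varepsilon\le m,\qquad |w-nr/m|\le1,\qquad w\ge\varepsilon\delta l.\tag{14}$$

In particular $r=\Omega(l)$. By the choice of $C$, we may assume that $r/\log m$ exceeds any given constant depending on $\varepsilon$. Set

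$$\lambda=\varepsilon/8,\qquad\mu=\lceil\varepsilon^3r/100\rceil,\qquad\sigma=\lceil\varepsilon^2r/4\rceil.$$

Then $2\mu\le\lambda\sigma$ and $\mu\le p/3$.

*Step 1: Expansion of the supports.* With probability $1-e^{-\Omega(l)}$, the following hold.

- (E1) $|G_t\cap J|\ge2\mu$ for all $t\in T$.
- (E2) $\big||N_j|-w\big|\le\mu$ and $|N_i\setminus N_j|\ge\varepsilon^2r/2$ for all distinct $i,j\in[m]$.
- (E3) If $I\subseteq J$ and $E\subseteq T\setminus N(I)$ both have at least $\mu$ elements, then $|I|+|E|<p-\mu$.

Indeed, the three means in (E1) and (E2) are, respectively, at least $\varepsilon^3r/3$, equal to $w$, and at least $\varepsilon w\ge\varepsilon^2r-1$. The Chernoff bounds, which also hold for sampling without replacement [17], and a union bound give (E1) and (E2).

If (E3) fails, we may shrink the two sets until $|I|+|E|=p-\mu$, keeping both sizes at least $\mu$. Let $a$ be the smaller size. The larger size is at least $p/3$, so a given pair satisfies $E\cap N(I)=\emptyset$ with probability at most $e^{-\varepsilon\delta la/3}$. Specifying the larger set by its complement shows that there are at most $2q^{r+\mu+2a}=m^{O(a)}$ pairs. Summing over $a\ge\mu$ proves (E3).

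We record three consequences. First, (E2) and (14) give

$$(1-\varepsilon/4)\,nr/m\le|N_j|\le(1-\varepsilon/2)\,r.\tag{15}$$

Second,

$$|N(I)\setminus N_j|\ge|I|+\sigma+\mu\qquad(\emptyset\neq I\subseteq J,\ j\notin I).\tag{16}$$

For $|I|<\mu$, this follows from (E2). For $|I|\ge\mu$, put $E=T\setminus N(I)$. Either $|E|<\mu$ or (E3) applies, and in both cases $|N(I)|\ge|I|+r-\mu$. Now use (15). In particular, (7) holds.

Third, let $\Gamma(E)=J\cap\bigcup_{t\in E}G_t$. Then

$$|\Gamma(E)|\ge|E|+\mu\qquad(E\subseteq T,\ 1\le|E|\le p-2\mu).\tag{17}$$

For $|E|<\mu$, this follows from (E1). Otherwise put $I=J\setminus\Gamma(E)$. Either $|I|<\mu$ or (E3) applies, and both cases give (17).

*Step 2: A source matrix over a finite field.* Choose a prime $Q$ between $2^{4q/\mu}$ and $2^{4q/\mu+2}$, and let $F$ be the field with $Q$ elements. Then

$$Q^{\mu}\ge2^{4q},\qquad r\log Q\le1000\,p/\varepsilon^4.\tag{18}$$

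Choose the permitted entries of $S\in F^{J\times T}$ independently and uniformly. Given (16) and (17), the following hold with probability at least $1-2m2^{-2q}$.

- (P1) Every nonzero vector in $\ker S$ has more than $p-2\mu$ nonzero entries.
- (P2) For every $j\in[m]$, every nontrivial combination of the rows indexed by $J\setminus\{j\}$ has more than $\sigma$ nonzero entries outside $N_j$.

For (P1), there are at most $Q^{|E|}$ vectors with support $E$, and each lies in $\ker S$ with probability $Q^{-|\Gamma(E)|}$. By (17), the failure probability is at most $2^qQ^{-\mu}$.

For (P2), fix $j$, the support $I$ of the coefficients, and a set $Z$ of at most $\sigma$ samples. A given combination has independent uniform entries on $N(I)\setminus(N_j\cup Z)$. By (16), the probability that one of the at most $Q^{|I|}$ combinations vanishes there is at most $Q^{-\mu}$. There are at most $m2^{p+q}$ triples $(j,I,Z)$. The claimed bound now follows from (18).

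By (P2) with $j\notin J$, the matrix $S$ has rank $p$. Hence $\mathcal C=\ker S$ has dimension $r$. For a subspace $\mathcal D\subseteq\mathcal C$, let $\mathrm{rk}_{\mathcal D}(Z)$ be the dimension of its projection onto the coordinates in $Z$. Equivalently, this is the rank of those columns in a matrix whose rows span $\mathcal D$.

The difference $|Z|-\mathrm{rk}_{\mathcal C}(Z)$ is the dimension of the space of vectors in the row space of $S$ that are supported in $Z$. Put $w_j=\mathrm{rk}_{\mathcal C}(N_j)$. By (P2), $w_j=|N_j|$ for $j\notin J$, and $w_j=|N_j|-1$ for $j\in J$. Consequently,

$$\sum_{j=1}^mw_j=mw-p=nr-\Delta.\tag{19}$$

*Step 3: An inequality for all subspaces.* We show that, with probability $1-e^{-\Omega(l)}$, every $\mathcal D\subset\mathcal C$ of dimension $c\in[1,r-1]$ satisfies

$$\sum_{j=1}^m\mathrm{rk}_{\mathcal D}(N_j)\ge\frac cr\sum_{j=1}^mw_j+2uc,\qquad u=r-c.\tag{20}$$

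Fix $\mathcal D$ and $j\notin J$, and let $N_j^{<t}$ consist of the elements of $N_j$ smaller than $t$. Call $t\in T$ *marked for $j$* if

$$\mathrm{rk}_{\mathcal D}(N_j^{<t}\cup\{t\})=\mathrm{rk}_{\mathcal D}(N_j^{<t})<c.$$

Let $M_j$ be the set of marked samples. We claim that (P1) and (P2) imply

$$|M_j|\le(1+\lambda)u.\tag{21}$$

Assume $M_j\ne\emptyset$. Let $B$ consist of the elements of $N_j$, before the last mark, at which the rank increases. Then $B\cap M_j=\emptyset$ and

$$\mathrm{rk}_{\mathcal D}(B\cup M_j)=|B|<c.$$

The vectors of $\mathcal D$ that vanish on $B\cup M_j$ form a space of dimension $c-|B|\ge1$. Some nonzero vector in this space therefore has at least $|M_j|+c-1$ zeros. By (P1), $|M_j|\le u+2\mu$. This proves (21) when $u\ge\sigma$.

When $u<\sigma$, suppose that $M_j$ has a subset $M'$ of size $u+1$. By (P2), $\mathrm{rk}_{\mathcal C}(B\cup M')=|B|+u+1$. Passing from $\mathcal C$ to $\mathcal D$ lowers a rank by at most $u$, which is a contradiction. This proves (21).

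Now condition only on $S$ and on the sets $G_t\cap J$, with $S$ of rank $p$. This fixes $\mathcal C$. The sets $G_t\setminus J$ remain independent uniform subsets of $[m]\setminus J$, with fixed sizes at most $l$.

Let $H_j$ count how many of the first $\lfloor(1+\lambda)u\rfloor$ marks for $j$ belong to $N_j$. Fix $I\subseteq[m]\setminus J$. Let $I_t$ be the set of $j\in I$ for which $t$ is one of these marks. The set $I_t$ is determined by the samples before $t$. Comparison with sampling with replacement [17] gives

$$\mathbb E\left[e^{\lambda|G_t\cap I_t|}\,\middle|\,\text{earlier samples}\right]\le\exp\left((e^\lambda-1)\frac{l\,|I_t|}{m-p}\right).$$

We have $\sum_t|I_t|\le(1+\lambda)u|I|$ and $e^\lambda-1\le\lambda(1+\lambda)$. Also, $m/(m-p)\le1+\lambda$ and $(1+\lambda)^3(1-\varepsilon)\le1-0.6\varepsilon$. The associated exponential supermartingale therefore yields

$$\mathbb E\exp\Big(\lambda\sum_{j\in I}H_j\Big)\le\exp\Big(\lambda(1-0.6\varepsilon)\frac nm\,u|I|\Big).$$

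By Markov's inequality, the bound

$$\sum_{j\in I}H_j\le(1-\varepsilon/2)\frac nm\,u|I|+\frac{2uc\log Q}{\lambda}\tag{22}$$

fails with probability at most $Q^{-2uc}\exp(-\lambda\varepsilon^2u|I|/10)$.

If $u\ge\varepsilon r/2$, we require (22) for every $I$. The exponential factors then sum to at most 2, because $r/\log m$ is large. If $u<\varepsilon r/2$, we require it only for $I=[m]\setminus J$. There are at most $4Q^{uc}$ subspaces of dimension $c$, and $uc\ge r-1$. Hence all the required inequalities hold with probability at least $1-8rQ^{1-r}$.

Suppose that they hold, together with the conclusions of Steps 1 and 2. Given $\mathcal D$, take

$$I=\{j\notin J:\mathrm{rk}_{\mathcal D}(N_j)<c\}.$$

If $u<\varepsilon r/2$, then $I=[m]\setminus J$ by (15). Thus (22) applies in both cases. Put

$$v=uc/r\le\min(u,c),\qquad\chi_j=\mathrm{rk}_{\mathcal D}(N_j)-cw_j/r.$$

There are three kinds of sources.

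1. If $j\in J$, then $\mathrm{rk}_{\mathcal D}(N_j)\ge\max(0,w_j-u)$. Hence $\chi_j\ge-v$.
2. If $j\notin J\cup I$, then $\chi_j=c(1-w_j/r)\ge\varepsilon c/2\ge\varepsilon^2v/4$ by (15).
3. If $j\in I$, every unmarked element of $N_j$ raises the rank. By (21), $\mathrm{rk}_{\mathcal D}(N_j)=w_j-H_j$, so $\chi_j=uw_j/r-H_j$. By (15) and (22),
$$\sum_{j\in I}\chi_j\ge\frac{\varepsilon^2v|I|}4-\frac{16\,vr\log Q}{\varepsilon}.$$

Adding these bounds gives

$$\sum_{j=1}^m\chi_j\ge v\left[\frac{\varepsilon^2(m-p)}4-p-\frac{16\,r\log Q}{\varepsilon}\right]\ge2rv.$$

The last step uses (18), $r\le2p/\varepsilon$, and $p\le3\cdot10^{-6}\varepsilon^7m$. This is (20).

*Step 4: A mixing matrix over the finite field.* Fix supports and a matrix $S$ with all the preceding properties. Choose $A$ uniformly in $F^{n\times m}$.

A stress is a matrix $Y$ with rows in $\mathcal C$ such that $a_j^\top Y$ vanishes on $N_j$ for every $j$. By (19), the stresses always form a space of dimension at least $\Delta$.

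At most $Q^{nc}$ matrices $Y$ have a given row space $\mathcal D$ of dimension $c$. For each of them, the vectors $a_j^\top Y$ are independent and uniform on $\mathcal D$. Hence the expected number of stresses with row space $\mathcal D$ is at most

$$Q^{\,nc-\sum_j\mathrm{rk}_{\mathcal D}(N_j)}.$$

For $\mathcal D=\mathcal C$, this equals $Q^\Delta$. For $1\le c<r$, it is at most $Q^{\Delta-2uc}$, by (19) and (20). The expected number of nonzero stresses of rank less than $r$ is thus at most $4rQ^{1-r}Q^\Delta\le Q^\Delta/8$.

By Markov's inequality, some $A$ has at most $2Q^\Delta$ stresses of rank $r$ and at most $Q^\Delta/2$ nonzero stresses of smaller rank. Since $Q>16$, the total is less than $Q^{\Delta+1}$. The stress space therefore has dimension exactly $\Delta$.

Since $\Delta\ge1$, we have $1+Q^\Delta/2<Q^\Delta$. Hence some stress has rank $r=|T|-|J|$, and $(A,S)$ is a witness.

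The events in Steps 1–3 hold together with probability $1-e^{-\Omega(l)}$. Regularity and (7) depend only on the supports, so the proposition follows. □

## Appendix IV
## Proofs of Lemma 2 and Theorem 2

Let $J$ be the set of sources left unused in Lemma 2. Together with all the unused samples, it has positive excess. Assign these samples to $J$ one at a time, and stop when the excess first becomes positive. This gives one more admissible block.

The sources are now partitioned among at most $1/\delta$ admissible blocks, which depend only on the sizes $l_t$. After enlarging $C$, Proposition 1 holds for all of them with probability at least $1-e^{-l/C}$.

Regard each remaining sample as a block $(\emptyset,\{t\})$. By Lemma 1, $([m],[K])$ is regular. Summing (7) over the blocks that meet a given set $I$ gives (5). Theorem 1 proves Lemma 2.

The first assertion of Theorem 2 is part 1 of Theorem 1. For the second, divide the sources into $B\le1/\delta$ groups with sizes in $[\delta m,3\delta m]$. Assign samples to each of the first $B-1$ groups until its excess first becomes positive. The total excess used is at most $(B-1)n<\Delta$. Hence the samples do not run out, and Lemma 2 applies. □

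## Appendix V
## Proof of Theorem 3

Put

$$\xi=\frac{n-1}{n-l},\qquad L=\lfloor\delta m\rfloor,\qquad\eta=\frac{3}{\delta n^{1/3}}.$$

By Dirichlet's theorem, there are coprime integers $a,b$ with $1\le b\le L$ and $|\xi-a/b|\le1/(bL)$. Call $l$ *exceptional* if $b\le n^{1/3}$, or if $K^*$ is within $\eta$ of an integer.

Suppose that $l$ is not exceptional. If $K\le K^*$, then $K<K^*$, and recovery fails by Theorem 1. If $K>K^*$, then $\Delta>\eta(n-l)$.

In the latter case, put $p_0=\lceil\delta m\rceil$. For some $0\le i<b$, the number $p_0\xi+ia/b$ lies in $[-2/b,-1/b)$ modulo 1. Since $i|\xi-a/b|<1/b$, the integer $p=p_0+i\in[\delta m,2\delta m]$ satisfies

$$0<q-p\xi<3/b$$

for some integer $q$. A block with $p$ sources and $q$ samples is therefore admissible, and its excess is less than $3(n-l)/b$.

Form such blocks until at most $3\delta m$ sources remain. At least $\delta m$ then remain. The total excess used is at most $\eta(n-l)<\Delta$, so there are enough samples. Lemma 2 gives (9).

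It remains to count the exceptional values. The values of $\xi$ lie in $[1,1/\varepsilon]$ and are at least $1/n$ apart. There are $O(n^{2/3})$ relevant fractions with $b\le n^{1/3}$, and each accounts for at most $1+2n/L=O(1)$ values of $l$.

For the other condition, write $K^*=f(n-l)$, where $f(x)=m(n-1)/x$. On $[\varepsilon n,n]$, the derivative $f''$ is bounded above and below by constant multiples of $1/n$. Van der Corput's second derivative test [18] bounds an exponential sum of length at most $n$ by $O(n\kappa^{1/2}+\kappa^{-1/2})$ when its phase has second derivative of order $\kappa$. Hence, for integers $h\ge1$,

$$\Big|\sum_{\varepsilon n\le x\le n}e^{2\pi\mathrm i\,hf(x)}\Big|=O(\sqrt{hn}).$$

By the Erdős–Turán inequality [18], for every integer $H\ge1$, the number of integers $x$ in this range with $f(x)$ within $\eta$ of an integer is

$$O\Big(\eta n+\frac nH+\sum_{h\le H}\frac{\sqrt{hn}}h\Big).$$

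Taking $H=\lceil n^{1/3}\rceil$ gives $O(n^{2/3})$. □

## Appendix VI
## Proof of Theorem 4

Put $\bar l=\theta m$ and $\omega=3\sqrt{\bar l\log m}$. Since $K\le m^2$, the Chernoff bound gives $|l_t-\bar l|\le\omega$ for all $t$, with probability at least $1-2/m$. For large $C$, we have $\omega\le\varepsilon\bar l/100$.

Conditionally on such sizes, (6) and Assumption 2 hold with $\varepsilon/2$ in place of $\varepsilon$ and with $l=\bar l+\omega$. Let $\delta$ be the constant belonging to $\varepsilon/2$, and put

$$h=\left\lceil\frac{3\delta mn}{4(n-\bar l)}\right\rceil.$$

Call $n-l_t$ the contribution of sample $t$. Any $2h$ samples contribute between $1.4\delta mn$ and $1.6\delta mn$ in total.

Set the first $h$ samples aside as a reserve. Divide the following samples into consecutive pools of $h$ pairs each, as far as possible. Each $l_t$ is binomial with variance at least $\varepsilon\bar l$. For large $C$, the two sizes in a pair therefore differ by at least $4/\delta$ with probability at least $1/2$. By Hoeffding's inequality, with probability $1-e^{-\Omega(m)}$, each of the first $\lfloor1/\delta\rfloor$ pools that exist contains at least $h/3$ such pairs. The differences in each of these pools then sum to at least $n$.

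Suppose that the sizes have all these properties and that $\Delta>2\omega/\delta$. We build blocks successively. A block receives the reserve and one sample from each pair of the next pool. The other samples of that pool become the new reserve.

Start with the smaller contribution in each pair, and switch the pairs one at a time. The total increases by at least $n$, in steps of at most $2\omega$. For some choice it therefore exceeds a multiple $p(n-1)$ by an amount in $[1,2\omega]$. Here $p\in[\delta m,2\delta m]$, so assigning $p$ sources gives an admissible block.

Continue while more than $3\delta m$ sources remain. The excess used never exceeds $2\omega/\delta<\Delta$. At each step, the unused samples thus contribute more than $3\delta m(n-1)$. There are consequently at least $3h$ of them, so the next pool exists. At the end, between $\delta m$ and $3\delta m$ sources remain, and Lemma 2 applies conditionally on the sizes.

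We have shown that, outside an event of probability $O(1/m)$, recovery holds whenever $\Delta>2\omega/\delta$. By Theorem 1, it fails whenever $\Delta<0$.

Finally, $\Delta=nK-m(n-1)-\|S\|_0$, where $\|S\|_0$ is binomial with variance $mK\theta(1-\theta)\ge\varepsilon m\bar l$. The Berry–Esseen theorem gives

$$P(0\le\Delta\le2\omega/\delta)=O\left(\frac{\omega+1}{\sqrt{m\bar l}}\right)=O\left(\sqrt{\frac{\log m}{m}}\right).$$

This proves the first assertion. The same normal approximation, applied to $P(\Delta>0)$, gives (10). □
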